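# The Relaxed Triangle Inequality for Kullback–Leibler Divergence with Arbitrary Intermediate Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao *et al.* found the largest value of $\mathrm{KL}(P_0\|P_2)$ compatible with $\mathrm{KL}(P_0\|P_1)\le\Delta_1$ and $\mathrm{KL}(P_1\|P_2)\le\Delta_2$ when all three distributions are Gaussian. We determine how much of this survives when the intermediate distributions are arbitrary in form and in number.

We first prove a lower bound that needs no distributional assumption:
$$\sum_{i=1}^k\sqrt{\mathrm{KL}(P_{i-1}\|P_i)}\ \ge\ \inf_Q\Big\{\sqrt{\mathrm{KL}(P_0\|Q)}+\sqrt2\,\arccos\!\int\!\sqrt{dQ\,dP_k}\Big\}.$$
It is optimal for every pair of endpoints with finite divergence.

For Gaussian endpoints, we then identify the supremum of $\mathrm{KL}(P_0\|P_k)$ and show that it is dimension-free. It agrees with the all-Gaussian value to leading order for small steps, but for two steps it grows exponentially in $\Delta_1$ rather than linearly. If the number of steps is unrestricted, it is finite exactly when the permitted total $\sum_i\sqrt{\Delta_i}$ is below a universal constant $\ell_*\approx1.9168$. We also find its exact rate of blow-up at $\ell_*$.

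## I. Introduction

The Kullback–Leibler (KL) divergence
$$\mathrm{KL}(P\|R)=\int p\log\frac pr$$
is a standard measure of step size in inference, generative modeling and policy optimization. It has no triangle inequality, so bounds on individual steps do not generally control their combined effect.

For Gaussians there is a substitute. Zhang *et al.* [1] proved a dimension-free relaxed triangle inequality, and Xiao *et al.* [2] found its sharp form. If $P_0,P_1,P_2$ are Gaussian and $\mathrm{KL}(P_{i-1}\|P_i)\le\Delta_i$, then
$$\mathrm{KL}(P_0\|P_2)\le\Delta_1+\Delta_2+\tfrac12\,[w_2(2\Delta_1)-1]\,[w_2(2\Delta_2)-1],\tag{1}$$
where $w_2(t)$ is the larger root of $x-\log x=1+t$. For small steps the right side is asymptotic to $(\sqrt{\Delta_1}+\sqrt{\Delta_2})^2$.

Since (1) is attained, only its hypotheses can be improved. The distribution $P_1$ does not appear in the conclusion, which suggests removing the hypothesis on it. One application in [2] concerns repeated steps, so we allow any $k\ge2$ and any $\Delta_1,\dots,\Delta_k>0$:
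$$\begin{aligned}\text{maximize }\ &\mathrm{KL}(P_0\|P_k)\\ \text{subject to }\ &\mathrm{KL}(P_{i-1}\|P_i)\le\Delta_i\quad(1\le i\le k),\\ &P_0,P_k\text{ Gaussian on }\mathbb R^n,\quad P_1,\dots,P_{k-1}\text{ arbitrary}.\end{aligned}\tag{P}$$

Our question is: *how far apart can two Gaussians be if they are joined by a chain of arbitrary distributions with prescribed steps?*

The closed form of the Gaussian KL divergence no longer applies to the constraints. We use two comparisons instead. One simplifies the chain, and the other simplifies its endpoints. They yield three results.

1. We find the infimum of $\sum_i\sqrt{\mathrm{KL}(P_{i-1}\|P_i)}$ over all chains between any two distributions of finite divergence. It is approached by one jump followed by small steps along a Fisher–Rao geodesic.
2. We show that Problem (P) is solved by dilating the covariance in one direction. For $k=2$ we characterize all optimizers. The optimal $P_1$ is never Gaussian, and the value always exceeds the right side of (1).
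3. We locate the exact total length at which multi-step guarantees cease to exist, and determine how they deteriorate near it.

Sections II and III cover earlier work and notation. Section IV states the results and outlines the arguments, Section V discusses them, and Section VI concludes. Complete proofs are in the appendices.

## II. Related Work

The closest results are [1] and [2], where all three distributions are Gaussian. Pan *et al.* [3] allow the first distribution to be arbitrary, with constants depending on its moments and on the dimension. The intermediate distribution is Gaussian in all three papers.

For general distributions, the usual remedy is to change the divergence. The weak triangle inequality for Rényi divergences [4] requires control at higher orders. The Hellinger distance and the square root of the Jensen–Shannon divergence [5] are metrics, and recent work gives conditions for passing from Hellinger distance back to KL divergence [6], [7]. This route loses constants. The standard bound $\sum_i\sqrt{\mathrm{KL}(P_{i-1}\|P_i)}\ge\|\sqrt{p_0}-\sqrt{p_k}\|_2$ is off by a factor $\sqrt2$ even for nearby Gaussians.

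It is classical that infinitesimal KL steps give the Fisher–Rao geometry [8]. We know of no earlier determination of the shortest chain when finite steps are permitted.

Several of our tools are borrowed. We use the dual description of a KL ball [9], Sion's minimax theorem [10], and the classical Sturm comparison argument. Our Gaussian comparison combines interpolation between infinitely divisible laws [11] with the addition of an independent exponential variable, a device familiar from Gaussian quadratic forms [12]. Lambert $W$ densities of the kind found below also occur as Jeffreys centroids [13].

## III. Notations

Logarithms are natural and Gaussians are nondegenerate. Lowercase letters denote densities with respect to a common dominating measure. A *chain* is a finite sequence $P_0,\dots,P_k$ of probability measures, and its *length* is $\sum_i\sqrt{\mathrm{KL}(P_{i-1}\|P_i)}$.

| Notation | Description |
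|---|---|
| $\theta(P,R)$ | the angle $\arccos\int\sqrt{pr}$, which is a metric |
| $\rho(P,R)$ | $\inf_Q\{\sqrt{\mathrm{KL}(P\Vert Q)}+\sqrt2\,\theta(Q,R)\}$, over probability measures $Q$ |
| $G_v$ | the one-dimensional Gaussian $\mathcal N(0,v)$ |
| $K(v)$ | $\mathrm{KL}(G_v\Vert G_1)=\frac12(v-1-\log v)$ |
| $W_0$ | the principal branch of the Lambert $W$ function |
| $Q_{v,\xi}$ | the probability measure proportional to $\exp\big(W_0(\xi\,dG_v/dG_1)\big)\,G_1$ |
| $S(\Delta_1,\dots,\Delta_k)$ | the supremum in Problem (P) |

A pair $(P,R)$ is *reachable* if some chain from $P$ to $R$ satisfies $\mathrm{KL}(P_{i-1}\|P_i)\le\Delta_i$ for $1\le i\le k$. A pair of Gaussians is a *$v$-dilation* if their means agree and $\Sigma_R^{-1}\Sigma_P$ has eigenvalues $v,1,\dots,1$.

Set $d(a,b)=a\log(a/b)-a+b$ and $e_\lambda(s)=(e^{\lambda s}-1)/\lambda$ for $\lambda>0$. Then $\mathrm{KL}(P\|R)=\int d(p,r)$, and for $a,b\ge0$ and $s\in\mathbb R$,
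$$sa-e_\lambda(s)\,b\le d(a,b)/\lambda,\qquad\text{with equality iff }a=be^{\lambda s}.\tag{2}$$

Finally, let
$$\Phi(\omega)=\sqrt{\log(1/\omega)}+\sqrt2\arcsin\sqrt\omega,\qquad0<\omega\le1.$$
Its derivative has the sign of $2\omega\log(1/\omega)-(1-\omega)$. This expression is strictly concave, is negative near $0$, and vanishes at $1$ with negative slope. Hence $\Phi$ has a unique minimizer $\omega_*\approx0.2847$. We put
$$\ell_*=\Phi(\omega_*)\approx1.9168.$$

## IV. Shortest Chains and the Dimension-free Supremum

### A. Core Lemmas

The first lemma trades two jumps for one jump and a geodesic.

**Lemma IV.1.** *For any three probability measures,*
$$\rho(P_0,P_2)\le\sqrt{\mathrm{KL}(P_0\|P_1)}+\sqrt{\mathrm{KL}(P_1\|P_2)}.$$

The proof, in Appendix A, has three steps.

1. **Comparing dual maps.** By (2), two jumps correspond to a double exponential. A Sturm comparison bounds it by a Möbius transform of a single exponential.
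2. **Replacing the middle density.** The comparison produces a new intermediate density, whose mass need not be one.
3. **Restoring the mass.** We rescale $P_2$ before the replacement and choose the scale by a separation argument.

The second lemma identifies the extremal endpoints.

**Lemma IV.2.** *Let $g\in C^2(\mathbb R)$ have bounded first and second derivatives, with $g'+g''$ positive and strictly decreasing. Let $v>1$, and let $P,R$ be Gaussians on $\mathbb R^n$ with $\mathrm{KL}(P\|R)\ge K(v)$. Then*
$$\mathbb E_P\,g\Big(\log\frac{dP}{dR}\Big)\ \ge\ \mathbb E_{G_v}\,g\Big(\log\frac{dG_v}{dG_1}\Big),$$
*with equality if and only if $(P,R)$ is a $v$-dilation.*

Appendix B proves this by encoding each Gaussian pair as a measure on the line whose total mass is its KL divergence. The dilation places that mass furthest to the right.

### B. The Optimal Lower Bound for Chains

**Theorem IV.3.** *Let $P,R$ be probability measures on any measurable space.*

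1. *Every chain from $P$ to $R$ has length at least $\rho(P,R)$.*
2. *If $\mathrm{KL}(P\|R)<\infty$, the infimum of these lengths equals $\rho(P,R)$.*
3. *We have $\rho(P,R)\le\ell_*$, with equality if and only if $P$ and $R$ are mutually singular.*

The proof is in Appendix C.

**Remark.** The infimum of chain lengths is the largest function below $\sqrt{\mathrm{KL}}$ that satisfies the triangle inequality. The theorem computes it on every pair of finite divergence. The initial jump matters: for nearly singular endpoints the geodesic alone has length close to $\pi/\sqrt2\approx2.2214$, which exceeds $\ell_*$.

### C. The Supremum for Gaussian Endpoints

**Theorem IV.4.** *There is a largest $v>1$ for which $(G_v,G_1)$ is reachable. In every dimension,*
$$S(\Delta_1,\dots,\Delta_k)=K(v),$$
*and every $v$-dilation is the endpoint pair of an optimal chain.*

*For $k=2$, this $v$ is the only number greater than $1$ for which*
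$$\mathrm{KL}(G_v\|Q_{v,\xi})=\Delta_1,\qquad\mathrm{KL}(Q_{v,\xi}\|G_1)=\Delta_2\tag{3}$$
*has a solution $\xi>0$. A chain $P_0,P_1,P_2$ is optimal if and only if $(P_0,P_2)$ is a $v$-dilation and*
$$\frac{dP_1}{dP_2}\ \propto\ \exp W_0\Big(\xi\,\frac{dP_0}{dP_2}\Big).$$
*The value $S(\Delta_1,\Delta_2)$ is strictly larger than the right side of (1).*

The proof, in Appendix D, also has three steps.

1. **Dualizing reachability.** A pair is reachable exactly when it satisfies a family of integral inequalities for its log-likelihood ratio.
2. **Applying Lemma IV.2.** Every test function in this family meets the hypotheses of the lemma.
3. **Finding the middle distribution.** For $k=2$, the equality conditions in (2) give the Lambert $W$ density.

The next theorem evaluates the supremum for small and large steps.

**Theorem IV.5.** *Let $\ell=\sum_i\sqrt{\Delta_i}$. As $\ell\to0$, uniformly in $k$ and in the individual steps,*
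$$\ell^2\le S(\Delta_1,\dots,\Delta_k)\le\ell^2+O(\ell^3).$$
*For fixed $\Delta_2>0$ and $\Delta_1\to\infty$,*
$$S(\Delta_1,\Delta_2)\sim2e^\gamma\,\Delta_2\,e^{\Delta_1},$$
*where $\gamma$ is Euler's constant.*

The proof is in Appendix E.

### D. The Critical Length

Let $\overline S(\ell)$ be the supremum of $S(\Delta_1,\dots,\Delta_k)$ over all $k$ and all steps with $\sum_i\sqrt{\Delta_i}\le\ell$.

**Theorem IV.6.** *The value $\overline S(\ell)$ is finite if and only if $\ell<\ell_*$. As $\delta\downarrow0$,*
$$\overline S(\ell_*-\delta)\ \sim\ \frac{2}{9\pi\log(1/\omega_*)}\cdot\frac{\log^3(1/\delta)}{\delta^2}.$$

The proof is in Appendix F.

## V. Discussions and Applications

### A. Comparison with Existing Results

Inequality (1) is equivalent to $w_2(2\,\mathrm{KL}(P_0\|P_2))\le w_2(2\Delta_1)\,w_2(2\Delta_2)$, and $w_2(2\Delta)\le e^{2\sqrt\Delta}$. Iterating it gives the last Gaussian entry below.

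| Regime | Gaussian intermediates, from [2] | Arbitrary intermediates |
|---|---|---|
| Dependence on dimension | none | none |
| Extremal endpoints | a dilation | a dilation |
| Total length $\ell\to0$ | $\sim\ell^2$ | $\sim\ell^2$ |
| Two steps, $\Delta_1\to\infty$ | $\sim w_2(2\Delta_2)\,\Delta_1$ | $\sim2e^\gamma\Delta_2e^{\Delta_1}$ |
| Total length $\ell$ | at most $K(e^{2\ell})$ | finite iff $\ell<\ell_*$ |

Neither endpoint hypothesis in Problem (P) can also be dropped, however small the steps are.

*The first endpoint.* Let $A$ be the standard Laplace distribution, and let $B$ have density $2x^{-3}$ on $[1,\infty)$. Take $P_2=G_1$, $P_1=(1-\eta)G_1+\eta A$ and $P_0=(1-\eta)P_1+\eta B$. By convexity,
$$\mathrm{KL}(P_1\|P_2)\le\eta\,\mathrm{KL}(A\|G_1),\qquad\mathrm{KL}(P_0\|P_1)\le\eta\,[\mathrm{KL}(B\|A)+\log(1/\eta)].$$
Both tend to $0$ with $\eta$. Yet $P_0$ has infinite second moment, so $\mathrm{KL}(P_0\|P_2)=\infty$.

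*The last endpoint.* Take $P_0=G_v$ with $v>1$ close to $1$, $P_1=G_1$, and $P_2\propto\exp(-\eta e^{x^2/(2v)})\,G_1$. Then $\mathrm{KL}(P_1\|P_2)\le\eta\,\mathbb E_{G_1}e^{x^2/(2v)}$, which tends to $0$ with $\eta$. However, $\mathbb E_{G_v}e^{x^2/(2v)}=\infty$, so $\mathrm{KL}(P_0\|P_2)=\infty$.

### B. Applications

In the out-of-distribution argument discussed in [2], the middle distribution is the prior of a flow model. Theorem IV.5 shows that the triangle-inequality step of that argument holds for any prior, with the same leading constant.

In safe reinforcement learning, the relaxed triangle inequality is used to combine successive policy updates [14]. Consider the action distributions at a fixed state. If the first and last are Gaussian, the leading-order bound $\ell^2$ remains valid whatever policies occur between them. Once the permitted total length reaches $\ell_*$, that total alone gives no bound on the final divergence.

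## VI. Conclusion

The relaxed triangle inequality does not need Gaussian intermediates for its dimension-free character, the shape of its extremal endpoints, or its leading term. It does need them for its growth rate and for unlimited iteration. Without them, the shortest chain consists of one jump and one geodesic, and any two Gaussians can be joined by a chain of length less than $\ell_*$.

## Appendix A. Proof of Lemma IV.1

### A. Lemma A.1 and Its Proof

**Lemma A.1.** *Let $\lambda,\mu>0$, $t=\sqrt{\lambda^2+\mu^2}$ and $\tau=\lambda+\mu-t$. For numbers $p\ge0$ and $r>0$ there is $\tilde q>0$, depending measurably on $(p,r)$, such that for all $q\ge0$,*
$$\frac{d(p,\tilde q)}t+\frac2\tau\big(\sqrt{\tilde q}-\sqrt r\big)^2\le\frac{d(p,q)}\lambda+\frac{d(q,r)}\mu.\tag{4}$$

*Proof.* On the half-line $I=\{s:\tau e_t(s)<2\}$, which contains $0$, define
$$f(s)=e_\mu(e_\lambda(s)),\qquad F(s)=\frac{e_t(s)}{1-\tau e_t(s)/2}.$$
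We first show that $f\le F$ on $I$. Consider the positive functions
$$y=(f')^{-1/2}=e^{-(\lambda s+\mu e_\lambda(s))/2},\qquad Y=(F')^{-1/2}=e^{-ts/2}\big(1-\tau e_t(s)/2\big).$$
Differentiation gives
$$y''=\tfrac14(\lambda^2+\mu^2e^{2\lambda s})\,y,\qquad Y''=\tfrac14t^2\,Y.$$
At $0$ both functions have value $1$ and derivative $-(\lambda+\mu)/2$. Moreover,
$$(y'Y-yY')'=\tfrac14\mu^2(e^{2\lambda s}-1)\,yY$$
has the sign of $s$. Therefore $y'Y-yY'\ge0$ on $I$, and $y/Y$ is nondecreasing. It follows that $f'\ge F'$ for $s\le0$ and $f'\le F'$ for $s\ge0$. Since $f(0)=F(0)=0$, we obtain $f\le F$.

Suppose $p>0$. The derivative $F'$ increases from $0$ to $\infty$ on $I$, so there is a unique $s$ with $F'(s)=p/r$. Put $z=e_t(s)$ and
$$\tilde q=\frac r{(1-\tau z/2)^2}=pe^{-ts}.$$
Then
$$\frac{d(p,\tilde q)}t=sp-z\tilde q,\qquad\frac2\tau\big(\sqrt{\tilde q}-\sqrt r\big)^2=\frac{\tau z^2\tilde q}2=z\tilde q-F(s)\,r.$$
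The left side of (4) is thus
$$sp-F(s)r\ \le\ sp-f(s)r=[sp-e_\lambda(s)q]+[e_\lambda(s)q-e_\mu(e_\lambda(s))r].$$
Two applications of (2) give (4). For $p=0$, let $p\downarrow0$. Then $z\to-1/t$ and $\tilde q\to r/(1+\tau/(2t))^2$, and (4) passes to the limit. ∎

### B. Proof of Lemma IV.1

Choosing $Q=P_2$ shows that $\rho(P_0,P_2)\le\sqrt{\mathrm{KL}(P_0\|P_2)}$. We may therefore assume that
$$\lambda=\sqrt{\mathrm{KL}(P_0\|P_1)},\qquad\mu=\sqrt{\mathrm{KL}(P_1\|P_2)}$$
are positive and finite. Define $t,\tau$ as in Lemma A.1, and put $\ell=\lambda+\mu=t+\tau$. Note that $0<\tau<\mu$. Take densities with respect to $P_2$, so that $p_2=1$, and abbreviate $\theta_Q=\theta(Q,P_2)$.

For a constant $X>0$, apply (4) pointwise to $(p,q,r)=(p_0,p_1,X)$ and integrate. The right side becomes $\ell+(X-1-\log X)/\mu$. In particular $\tilde q$ is integrable. Let $M>0$ be its mass, and let $Q$ be the probability measure with density $\tilde q/M$. Then
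$$\int d(p_0,\tilde q)=\mathrm{KL}(P_0\|Q)+M-1-\log M\ge\mathrm{KL}(P_0\|Q),$$
$$\int\big(\sqrt{\tilde q}-\sqrt X\big)^2=M+X-2\sqrt{MX}\cos\theta_Q\ge X\sin^2\theta_Q.$$
Multiplying by $\tau$ and using $\tau<\mu$, we find that for every $X>0$,
$$\inf_{Q\ll P_2}\Big\{\frac\tau t\,\mathrm{KL}(P_0\|Q)+2X\sin^2\theta_Q\Big\}\le\tau\ell+X-1-\log X.\tag{5}$$

Fix $c>\tau\ell$ and define two subsets of $\mathbb R^2$:
$$\mathcal C=\Big\{(x,y):\ x\ge\sin^2\theta_Q\text{ and }y\ge\tfrac\tau t\mathrm{KL}(P_0\|Q)\text{ for some }Q\ll P_2\Big\},$$
$$\mathcal D=\big\{(x,y):\ x<\tfrac12,\ y<c+\log(1-2x)\big\}.$$
The set $\mathcal D$ is open and convex. The set $\mathcal C$ is convex, because KL is convex and $\cos^2\theta_Q=(\int\sqrt q\,dP_2)^2$ is concave in $q$ by the reverse Minkowski inequality.

Suppose the two sets are disjoint. Then some $(\alpha,\beta)\ne(0,0)$ satisfies
$$\inf_{\mathcal C}(\alpha x+\beta y)\ge\sup_{\mathcal D}(\alpha x+\beta y).$$
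Both coefficients are nonnegative, since $\mathcal C$ is closed under increasing either coordinate. The choice $Q=(P_0+3P_2)/4$ gives a point of $\mathcal C$ with $x\le1/4$, which excludes $\beta=0$. The coordinate $y$ is unbounded above on $\mathcal D$, which excludes $\alpha=0$. So we may take $(\alpha,\beta)=(2X,1)$ with $X>0$. The supremum over $\mathcal D$ is then $c+X-1-\log X$, contradicting (5).

The sets therefore meet, and some $Q$ with $\theta_Q<\pi/4$ satisfies
$$\frac\tau t\,\mathrm{KL}(P_0\|Q)<c+\log\cos2\theta_Q\le c-2\theta_Q^2.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sqrt{\mathrm{KL}(P_0\|Q)}+\sqrt2\,\theta_Q\Big)^2\le(t+\tau)\Big(\frac{\mathrm{KL}(P_0\|Q)}t+\frac{2\theta_Q^2}\tau\Big)<\frac{\ell c}\tau.$$
Letting $c\downarrow\tau\ell$ gives $\rho(P_0,P_2)\le\ell$. ∎

## Appendix B. Proof of Lemma IV.2

After an invertible affine change of variables, $R=\mathcal N(0,I)$ and $P=\bigotimes_j\mathcal N(m_j,1+a_j)$ with $a_j>-1$. Write $\phi=\log(dP/dR)$ and $\phi_v=\log(dG_v/dG_1)$. For purely imaginary $z$, Gaussian integration gives $\mathbb E_Pe^{z\phi}=e^{\Psi(z)}$, where
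$$\Psi(z)=\sum_j\Big[-\frac z2\log(1+a_j)-\frac12\log(1-a_jz)+\frac{z(z+1)m_j^2}{2(1-a_jz)}\Big].$$
The sum of the first two terms vanishes at $a_j=0$, and its derivative in $a_j$ is $\frac{z(z+1)a_j}{2(1+a_j)(1-a_jz)}$. Hence
$$\Psi(z)=z(z+1)\int\frac{\Pi(db)}{1-bz},\qquad\Pi=\sum_j\Big[\frac{|b|\,\mathbf 1_{I_j}(b)}{2(1+b)}\,db+\frac{m_j^2}2\,\delta_{a_j}\Big],$$
where $I_j$ is the interval between $0$ and $a_j$. The total mass of $\Pi$ is $\mathrm{KL}(P\|R)$. Let $\Psi_v$ and $\Pi_v$ be the corresponding objects for $(G_v,G_1)$. Thus $\Pi_v$ has density $b/(2(1+b))$ on $[0,v-1]$.

**Ordering the measures.** For every $x$,
$$\Pi((-\infty,x])\ge\Pi_v((-\infty,x]).\tag{6}$$
If $x<0$, the right side is zero. If $0\le x<a_j$ for some $j$, that coordinate alone contributes at least the right side. In the remaining case the left side is the total mass of $\Pi$, which is at least $K(v)$.

Furthermore, $\Pi=\Pi_v$ exactly for a $v$-dilation. The absence of atoms forces all $m_j=0$, and comparison of densities forces one $a_j$ to equal $v-1$ and the others to vanish.

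**Interpolating.** Under $P$, the variable $\phi$ is a sum of independent terms, each an affine function of a normal or a noncentral chi-square variable. Its law is therefore infinitely divisible, as is that of $\phi_v$ under $G_v$. So for $0\le u\le1$ there is a random variable $X_u$ with
$$\mathbb Ee^{zX_u}=e^{u\Psi(z)+(1-u)\Psi_v(z)}.$$
Let $\mathcal E$ be an independent standard exponential variable. We claim that
$$\mathbb E_Pg(\phi)-\mathbb E_{G_v}g(\phi_v)=\int H\,d(\Pi-\Pi_v),\qquad H(b)=\int_0^1\mathbb E\,(g'+g'')(X_u+b\mathcal E)\,du.\tag{7}$$

For $g(x)=e^{zx}$, this follows by differentiating $\mathbb Ee^{zX_u}$ in $u$ and using $\mathbb Ee^{zb\mathcal E}=(1-bz)^{-1}$. Fourier inversion extends it to smooth compactly supported $g$. Now multiply the given $g$ by smooth cutoffs $\chi(x/N)$ and mollify. The approximants are $O(1+|x|)$ and have bounded first and second derivatives, uniformly in $N$. Dominated convergence proves (7).

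The function $H$ is bounded, continuous, positive and strictly decreasing. Each set $\{H>y\}$ is therefore empty, all of $\mathbb R$, or a left half-line. Integrating (6) over these sets shows that (7) is nonnegative. If $\Pi\ne\Pi_v$, right-continuity makes (6) strict on an interval, and (7) is positive. ∎

## Appendix C. Proof of Theorem IV.3

**Lower bound.** We use induction on the number $k$ of steps. The case $k=1$ is $\rho\le\sqrt{\mathrm{KL}}$. For $k\ge2$ and $\eta>0$, Lemma IV.1 supplies $Q$ with
$$\sqrt{\mathrm{KL}(P_{k-2}\|Q)}+\sqrt2\,\theta(Q,P_k)\le\sqrt{\mathrm{KL}(P_{k-2}\|P_{k-1})}+\sqrt{\mathrm{KL}(P_{k-1}\|P_k)}+\eta.$$
Since $\theta$ is a metric, $\rho(P_0,P_k)\le\rho(P_0,Q)+\sqrt2\,\theta(Q,P_k)$. Apply the induction hypothesis to $P_0,\dots,P_{k-2},Q$ and let $\eta\downarrow0$.

**Matching chains.** Assume $\mathrm{KL}(P\|R)<\infty$, and fix $Q$ with $\mathrm{KL}(P\|Q)<\infty$. For $N\ge1$, let $Q_N$ be the normalization of $q_N=\min\{q,N(p+r)\}$. Since $\int q_N\le1$, monotone convergence gives
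$$\mathrm{KL}(P\|Q_N)\le\int p\log\frac p{q_N}\ \longrightarrow\ \mathrm{KL}(P\|Q),$$
$$\cos\theta(Q_N,R)\ge\int\sqrt{q_Nr}\ \longrightarrow\ \cos\theta(Q,R).$$
For the first limit we use $\log(p/q_N)\le\max\{\log(p/q),0\}$. Also $\mathrm{KL}(Q_N\|R)<\infty$, because $q_N\le N(p+r)$. It therefore suffices to treat $Q$ with $\mathrm{KL}(Q\|R)<\infty$.

Put $Q'=(1-\eta)Q+\eta R$ and $R'=\eta Q+(1-\eta)R$. Then
$$\mathrm{KL}(Q\|Q')\le-\log(1-\eta),\qquad\mathrm{KL}(R'\|R)\le\eta\,\mathrm{KL}(Q\|R).$$
Divide the great-circle arc from $\sqrt{q'}$ to $\sqrt{r'}$ in $L^2$ into $N$ equal pieces, and square the division points. The ratio $q'/r'$ is bounded above and below, so consecutive densities have ratio $1+O(1/N)$ uniformly. Since $d(a,b)=(2+o(1))(\sqrt a-\sqrt b)^2$ as $a/b\to1$, the length of this chain tends to $\sqrt2\,\theta(Q',R')$.

Let $N\to\infty$ and then $\eta\downarrow0$. The length of $P,Q,Q',\dots,R',R$ tends to $\sqrt{\mathrm{KL}(P\|Q)}+\sqrt2\,\theta(Q,R)$, which proves the second assertion.

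**Diameter.** For $Q=\omega_*P+(1-\omega_*)R$ we have $\mathrm{KL}(P\|Q)\le\log(1/\omega_*)$ and $\cos\theta(Q,R)\ge\sqrt{1-\omega_*}$. The second inequality is strict unless $P$ and $R$ are mutually singular. Hence $\rho(P,R)\le\ell_*$, strictly for nonsingular pairs.

Conversely, suppose $P(A)=1$ and $R(A)=0$. Any $Q$ with $Q(A)=\omega$ has $\mathrm{KL}(P\|Q)\ge\log(1/\omega)$ and $\cos\theta(Q,R)\le\sqrt{1-\omega}$. Thus $\rho(P,R)\ge\min\Phi=\ell_*$. ∎

## Appendix D. Proof of Theorem IV.4

### A. Lemma D.1 and Its Proof

Let $\mathcal T(\Delta_1,\dots,\Delta_k)$ consist of all maps $T=J_k\circ\dots\circ J_1$, where
$$J_i(s)=c_i+e_{\lambda_i}(s-c_i)+\Delta_i/\lambda_i,\qquad c_i\in\mathbb R,\ \lambda_i>0.$$
Define
$$D_T(P,R)=\int\sup_{s\in\mathbb R}\{sp-T(s)r\}.$$

**Lemma D.1.** *A Gaussian pair $(P,R)$ is reachable if and only if $D_T(P,R)\le0$ for every $T\in\mathcal T(\Delta_1,\dots,\Delta_k)$.*

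*Proof.* Write $s_0=s$ and $s_i=J_i(s_{i-1})$. For any chain, (2) gives
$$s_{i-1}p_{i-1}-s_ip_i\le\frac{d(p_{i-1},p_i)-\Delta_ip_i}{\lambda_i}+c_i(p_{i-1}-p_i),\tag{8}$$
with equality if and only if $p_{i-1}=p_i\,e^{\lambda_i(s_{i-1}-c_i)}$. Sum over $i$, take the supremum over $s$, and integrate:
$$D_T(P_0,P_k)\le\sum_i\frac{\mathrm{KL}(P_{i-1}\|P_i)-\Delta_i}{\lambda_i}.\tag{9}$$
This proves necessity.

For sufficiency, identify probability measures with their densities in $L^1(R)$. Set $\mathcal B_k=\{R\}$ and
$$\mathcal B_{i-1}=\{U:\ \mathrm{KL}(U\|Q)\le\Delta_i\text{ for some }Q\in\mathcal B_i\}.$$
These sets are convex, by joint convexity of KL. They are uniformly integrable, by induction and the data-processing bound
$$U(A)\log\frac1{Q(A)}\le\mathrm{KL}(U\|Q)+\log2.$$
The Dunford–Pettis theorem and the joint weak lower semicontinuity of KL then show, again by induction, that they are weakly compact.

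For bounded measurable $s$ and $\Delta>0$, the dual formula for a KL ball [9] states that
$$\sup_{U:\,\mathrm{KL}(U\|Q)\le\Delta}\mathbb E_Us=\inf_{\lambda>0}\frac{\Delta+\log\mathbb E_Qe^{\lambda s}}\lambda=\inf_{\lambda>0,\ c\in\mathbb R}\mathbb E_Q\Big[c+e_\lambda(s-c)+\frac\Delta\lambda\Big].$$
The last expectation is affine and weakly continuous in $Q$. It is convex and continuous in $(c,1/\lambda)$. Since $\mathcal B_i$ is compact and convex, Sion's theorem [10] allows us to exchange the supremum over $Q\in\mathcal B_i$ with the infimum:
$$\sup_{U\in\mathcal B_{i-1}}\mathbb E_Us=\inf_{J_i}\ \sup_{Q\in\mathcal B_i}\mathbb E_QJ_i(s).$$
Each $J_i(s)$ is bounded, so iteration gives $\sup_{U\in\mathcal B_0}\mathbb E_Us=\inf_T\mathbb E_RT(s)$.

If $P\notin\mathcal B_0$, the Hahn–Banach theorem provides a bounded $s$ with $\mathbb E_Ps>\sup_{U\in\mathcal B_0}\mathbb E_Us$. For some $T$ we then have $D_T(P,R)\ge\mathbb E_Ps-\mathbb E_RT(s)>0$. ∎

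### B. Reduction to a Dilation

Fix $T\in\mathcal T$. It is increasing and convex, with finite limit $T(-\infty)$, and
$$\log T'(s)=\sum_i\lambda_i(s_{i-1}-c_i).$$
Each $s_i$ is an increasing convex function of $s$, and $s_1$ is strictly convex. Since $k\ge2$, the function $\log T'$ is a strictly convex bijection of $\mathbb R$ with slope at least $\lambda_1$. Let $\varsigma$ be its inverse, and put
$$g(x)=\max_s\big\{s-e^{-x}[T(s)-T(-\infty)]\big\}.$$
The maximizer is $s=\varsigma(x)$. Using $T''\ge\lambda_1T'$, we obtain
$$g'(x)=\frac{T(\varsigma(x))-T(-\infty)}{T'(\varsigma(x))}\in(0,1/\lambda_1],\qquad g+g'=\varsigma.$$
Thus $g'+g''=\varsigma'$ takes values in $(0,1/\lambda_1]$ and is strictly decreasing, so Lemma IV.2 applies to $g$. Since
$$D_T(P,R)=\mathbb E_P\,g\big(\log(dP/dR)\big)-T(-\infty),$$
every Gaussian pair with $\mathrm{KL}(P\|R)\ge K(v)$, $v>1$, satisfies
$$D_T(P,R)\ge D_T(G_v,G_1),\quad\text{with equality only for a $v$-dilation.}\tag{10}$$

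By Lemma D.1, reachability of such a pair implies reachability of $(G_v,G_1)$. Conversely, a chain from $G_v$ to $G_1$ gives a chain for any $v$-dilation, by tensoring with $\mathcal N(0,I_{n-1})$ and applying an affine map. Hence $S$ is the supremum of $K(v)$ over reachable pairs $(G_v,G_1)$ with $v\ge1$.

For $R=G_1$, the set $\{v\ge1:G_v\in\mathcal B_0\}$ is closed. It is bounded because $\mathcal B_0$ is uniformly integrable. It therefore has a largest element $v$. A chain of translates of $G_1$, with successive shifts $\sqrt{2\Delta_i}$, shows that
$$S=K(v)\ge\Big(\sum_i\sqrt{\Delta_i}\Big)^2.\tag{11}$$
In particular $v>1$.

### C. The Case $k=2$

For this $v$ and for $\xi>0$, put
$$L=\frac{dG_v}{dG_1},\qquad u=W_0(\xi L),\qquad Z=\mathbb E_{G_1}e^u.$$
The function $e^{u-W_0(\xi)}=L\,W_0(\xi)/W_0(\xi L)$ is at most $\max\{1,L\}$ and tends to $L$ as $\xi\to\infty$. Thus $Z$ is finite and continuous in $\xi$, and $Q_{v,\xi}\to G_v$ in total variation. From $ue^u=\xi L$ we get
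$$\frac{dG_v}{dQ_{v,\xi}}=\frac{uZ}\xi,\qquad\mathrm{KL}(Q_{v,\xi}\|G_1)=\frac\xi Z-\log Z.$$

The last expression tends to $0$ as $\xi\downarrow0$. By lower semicontinuity and (11), its lower limit as $\xi\to\infty$ is at least $K(v)>\Delta_2$. Choose $\xi$ for which it equals $\Delta_2$, and set $\Delta_1'=\mathrm{KL}(G_v\|Q_{v,\xi})$.

The log-density of $Q_{v,\xi}$ is $O(1+x^2)$, so $\mathrm{KL}(G_{v'}\|Q_{v,\xi})$ is finite and continuous in $v'$. The maximality of $v$ therefore forces $\Delta_1'\ge\Delta_1$.

We now construct $T\in\mathcal T(\Delta_1',\Delta_2)$. Take $\lambda_1=1$, $c_1=0$ and $s_0=\log(uZ/\xi)$, so that $s_1=uZ/\xi-1+\Delta_1'$. Take $\lambda_2=\xi/Z$, and choose the constant $c_2$ so that $\lambda_2(s_1-c_2)=u-\log Z$. Both instances of (8) are then equalities for the chain $G_v,Q_{v,\xi},G_1$. Consequently $D_T(G_v,G_1)=0$.

For any optimal chain $P_0,P_1,P_2$, inequalities (9) and (10) give
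$$0=D_T(G_v,G_1)\le D_T(P_0,P_2)\le\Delta_1-\Delta_1'\le0.$$
An optimal chain exists, so $\Delta_1'=\Delta_1$ and (3) holds. Equality in (10) makes $(P_0,P_2)$ a $v$-dilation. Equality in (8) at the maximizing $s$ gives $p_1=p_0\,e^{-\varsigma(\log(p_0/p_2))}$ almost everywhere, so the endpoints determine $P_1$. By (3), the Lambert $W$ density in the theorem gives an optimal chain for every $v$-dilation. It is therefore this unique $P_1$.

Suppose $(v',\xi')$ also solves (3), with $v'>1$. Then $(G_{v'},G_1)$ is reachable, so $v'\le v$. The same construction gives $\widetilde T\in\mathcal T(\Delta_1,\Delta_2)$ with $D_{\widetilde T}(G_{v'},G_1)=0$. If $v'<v$, then (10) gives $D_{\widetilde T}(G_v,G_1)>0$, contradicting Lemma D.1. So $v'=v$.

Finally, $u+\log u=\log(\xi L)$ is a nonconstant quadratic polynomial in $x$. If $Q_{v,\xi}$ were Gaussian, both $u$ and $\log u$ would be polynomials, which would make $u$ constant. Hence no all-Gaussian chain is optimal. The right side of (1) is attained by such a chain [2], so it is strictly smaller than $S$. ∎

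## Appendix E. Proof of Theorem IV.5

In this appendix and the next, $p$ and $r$ are the densities of $G_v$ and $G_1$, with $v>1$, and
$$\phi=\log\frac pr=\frac{x^2}2\Big(1-\frac1v\Big)-\frac12\log v.$$

**Small steps.** The lower bound is (11). For the upper bound, write $S=K(v)$. Theorem IV.3 gives $\rho(G_v,G_1)\le\ell$. Both $\sqrt{\mathrm{KL}}$ and $\theta$ dominate the $L^2$ distance between square-root densities, so $\|\sqrt p-\sqrt r\|_2\le\ell$. In particular $v\to1$ as $\ell\to0$.

Given any $Q$, let $\tilde q=\min\{q,\max(p,r)\}$. This truncation increases neither $d(p,q)$ nor $|\sqrt q-\sqrt r|$. Since $r\le\sqrt v\,p$, the ratio $y=\sqrt{\tilde q/p}$ is at most $v^{1/4}$. On $(0,v^{1/4}]$, the function $y^2-1-2\log y$ has second derivative at least $4v^{-1/2}$. Therefore
$$d(p,\tilde q)=p\,(y^2-1-2\log y)\ge2v^{-1/2}\big(\sqrt p-\sqrt{\tilde q}\big)^2.$$
The triangle inequality in $L^2$ now gives $\rho(G_v,G_1)\ge\sqrt2\,v^{-1/4}\|\sqrt p-\sqrt r\|_2$. Hence
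$$\ell^2\ge4v^{-1/2}\bigg(1-\Big(\frac{2\sqrt v}{1+v}\Big)^{1/2}\bigg)=\frac{(v-1)^2}4+O\big((v-1)^3\big).$$
The function $K(v)$ has the same expansion, so $K(v)\le\ell^2+O(\ell^3)$.

**A large first step.** Fix $\Delta_2$, and let
$$m(v)=\inf\{\mathrm{KL}(G_v\|Q):\ \mathrm{KL}(Q\|G_1)\le\Delta_2\}.$$
We show that as $v\to\infty$,
$$m(v)=\mathbb E_{G_v}\log\frac{x^2}{2\Delta_2}+o(1)=\log\frac v{4e^\gamma\Delta_2}+o(1).\tag{12}$$
The second equality uses $\mathbb E_{G_1}\log x^2=-\gamma-\log2$.

For the upper bound, fix $0<c<\Delta_2$. Put $A=\{\phi\ge1\}$ and $\eta=c\,\mathbb E_{G_v}[\mathbf 1_A/\phi]$. Since $\phi\to\infty$ in $G_v$-probability, $\eta\to0$. Consider the probability density
$$q=(1-\eta)\,r+c\,p\,\mathbf 1_A/\phi.$$
By convexity, for large $v$,
$$\mathrm{KL}(Q\|G_1)\le\int_A\frac{cp}\phi\log\frac{c\,e^\phi}{\eta\,\phi}\le c+\eta\log\frac c\eta<\Delta_2.$$
On $A$ we have $p/q\le x^2/(2c)$, and on its complement $p/q\le e/(1-\eta)$. That complement is a centered interval of length $O(\sqrt{\log v})$, and $p\le v^{-1/2}$. Thus
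$$m(v)\le\mathbb E_{G_v}\log\frac{x^2}{2c}+o(1).$$
Now let $c\uparrow\Delta_2$.

For the lower bound, fix $0<\eta<1$. Let $\psi=(1-\eta)\frac{x^2}2\mathbf 1_{\{|x|>M\}}$, with $M$ so large that $\log\mathbb E_{G_1}e^\psi\le\eta$. For every admissible $Q$, the Donsker–Varadhan inequality gives $\mathbb E_Q\psi\le\Delta_2+\eta$. A second application gives
$$\mathrm{KL}(G_v\|Q)\ge\mathbb E_{G_v}\log(\eta+\psi)-\log(\Delta_2+2\eta)\ge\mathbb E_{G_v}\log\frac{(1-\eta)x^2}{2(\Delta_2+2\eta)}-o(1).$$
Letting $\eta\downarrow0$ proves (12).

The pair $(G_v,G_1)$ is reachable if $m(v)<\Delta_1$, and only if $m(v)\le\Delta_1$. So the largest reachable variance is asymptotic to $4e^\gamma\Delta_2e^{\Delta_1}$. Since $K(v)\sim v/2$, Theorem IV.4 finishes the proof. ∎

## Appendix F. Proof of Theorem IV.6

Write $\rho_v=\rho(G_v,G_1)$. By Theorems IV.3 and IV.4,
$$\sup\{K(v):v>1,\ \rho_v<\ell\}\ \le\ \overline S(\ell)\ \le\ \sup\{K(v):v>1,\ \rho_v\le\ell\}.\tag{13}$$
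It remains to estimate $\rho_v$ as $v\to\infty$.

Let $\phi_-=\max\{-\phi,0\}$ and $b_*=\sqrt{\log(1/\omega_*)}$. The set $\{\phi<0\}$ is a centered interval of half-length $(1+o(1))\sqrt{\log v}$, on which $p\sim(2\pi v)^{-1/2}$ uniformly. Direct integration gives
$$\varepsilon_v:=\mathbb E_{G_v}\phi_-\sim\frac{2(\log v)^{3/2}}{3\sqrt{2\pi v}},\qquad\mathbb E_{G_v}\min\{1,e^{-\phi/2}\}=O\Big(\sqrt{\frac{\log v}v}\Big)=o(\varepsilon_v).\tag{14}$$
We claim that
$$\ell_*-\rho_v\sim\frac{\varepsilon_v}{2b_*}.\tag{15}$$

**Upper bound on $\rho_v$.** Take $Q=\omega_*G_v+(1-\omega_*)G_1$. Then $\theta(Q,G_1)\le\arcsin\sqrt{\omega_*}$. Since $\omega_*<1/2$,
$$\mathrm{KL}(G_v\|Q)=b_*^2-\mathbb E_{G_v}\log\Big(1+\frac{1-\omega_*}{\omega_*}e^{-\phi}\Big)\le b_*^2-\varepsilon_v.$$
Hence $\rho_v\le\ell_*-\varepsilon_v/(2b_*)$.

**Lower bound on $\rho_v$.** Let $Q$ be arbitrary, and put $\theta=\theta(Q,G_1)$ and $\sigma=\max\{\sin\theta,e^{-3}\}$. Decompose
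$$\sqrt q=\cos\theta\,\sqrt r+\zeta,\qquad\|\zeta\|_2=\sin\theta.$$
Then $\sqrt{q/p}\le\sigma(\alpha+y)$, where $\alpha=e^{-\phi/2}/\sigma$ and $y=|\zeta|/(\sigma\sqrt p)$. Note that $\mathbb E_{G_v}y^2\le1$. Concavity of the logarithm and completion of a square give
$$2\log(\alpha+y)\le2\log(1+\alpha)+\frac{2(y-1)}{1+\alpha}\le2\log(1+\alpha)+y^2-1+\Big(\frac\alpha{1+\alpha}\Big)^2.$$

Put $\beta=\min\{1,e^{-\phi/2}\}/\sigma$. Then $1+\alpha\le e^{\phi_-/2}(1+\beta)$ and $(\alpha/(1+\alpha))^2\le\beta$. The right side above is therefore at most $\phi_-+3\beta+y^2-1$. Taking expectations and using (14), we obtain
$$\mathrm{KL}(G_v\|Q)=-2\,\mathbb E_{G_v}\log\sqrt{q/p}\ \ge\ \log(1/\sigma^2)-\varepsilon_v',$$
where $\varepsilon_v'\sim\varepsilon_v$ does not depend on $Q$.

If $\sin\theta<e^{-3}$, this lower bound is $6-o(1)>\ell_*^2$, so such $Q$ may be discarded. Otherwise put $\omega=\sin^2\theta$. For large $v$ we get
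$$\rho_v\ge\min_{e^{-6}\le\omega\le1}\Big\{\sqrt{\max\{\log(1/\omega)-\varepsilon_v',\,0\}}+\sqrt2\arcsin\sqrt\omega\Big\}.$$
The function in braces converges uniformly to $\Phi$, so its minimizers $\omega_v$ tend to $\omega_*$. Its minimum is therefore
$$\Phi(\omega_v)-(1+o(1))\frac{\varepsilon_v}{2b_*}\ \ge\ \ell_*-(1+o(1))\frac{\varepsilon_v}{2b_*}.$$
This proves (15).

**Conclusion.** We have $\rho_v<\ell_*$ for every $v$ by Theorem IV.3, and $\rho_v\to\ell_*$ by (15). So (13) shows that $\overline S(\ell)$ is finite exactly when $\ell<\ell_*$. By (14) and (15),
$$(\ell_*-\rho_v)^2\sim\frac{(\log v)^3}{18\pi b_*^2\,v}.$$
For $\ell=\ell_*-\delta$, the supremum of the admissible $v$ on either side of (13) is thus asymptotic to
$$\frac{(2\log(1/\delta))^3}{18\pi b_*^2\,\delta^2}.$$
Since $K(v)\sim v/2$ and $b_*^2=\log(1/\omega_*)$, the stated formula follows. ∎
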